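# Faster Deterministic Load Balancing in Dynamic Networks with One Exchange per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total load $T$ is spread over $n$ nodes, and an adversary picks a connected communication graph in every round. The nodes must bring their loads within $\tau$ of one another. Let $K=T/\tau$. Gilbert, Meir, Paz and Schwartzman solved the continuous version of this problem deterministically in $O(\min\{n^2\log(nK),\,nK\})$ rounds, with two load exchanges per node per round.

We give a deterministic algorithm that makes only *one* exchange per node per round and converges in
$$O\big(\min\{K,n\}\cdot\min\{K,D\}\cdot\log(2+K/n)\big)$$
rounds, where $D\le n-1$ bounds the diameters of the graphs. In particular, $O(K^2)$ rounds suffice whatever the size of the network. Once $D$ exceeds a constant, the bound is optimal among deterministic algorithms with a constant number of message steps per round, however many exchanges they make.

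We also analyze the algorithm in smoothed networks with noise parameter $0<k\le n/16$. There, it balances *integral* loads up to any $\tau\ge2$ in $O((n+n/k)\log(nK))$ rounds with high probability. The previous bound was of order $n^2/k$, up to logarithmic factors.

## 1 Introduction

In distributed load balancing, processors that hold unequal amounts of work pass some of it along network links until everyone holds about the same amount. We study how long this takes when the links keep changing. Loads are *continuous* if they can be divided arbitrarily, and *integral* if they consist of indivisible units.

**Locality.** Announcing a load is much cheaper than moving it. In each round, a node may therefore send messages to all its neighbors, but trade load with only a few. An algorithm is *matching-based* if every node trades with at most one neighbor per round. Such an algorithm has to break symmetry: on a path, for example, a node must choose which of its two edges to give up.

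**Dynamic networks.** The graph of each round is chosen by an adversary, subject only to being connected. A coloring or a spanning tree computed in one round may be useless in the next, so each matching has to be found from scratch in a constant number of message steps.

**Balance.** The *discrepancy* is the largest load minus the smallest, and the network is *$\tau$-converged* when the discrepancy is at most $\tau$. We measure time in terms of the number of nodes $n$, a bound $D\le n-1$ on the diameter of each graph, and the ratio $K=T/\tau$, where $T$ is the total load. Taking $D=n-1$ allows all connected graphs.

**Smoothed analysis.** For integral loads, the adversary can stall every matching-based algorithm at discrepancy $n-1$ [7]. In a *smoothed* network, about $k$ random edge changes are applied to each graph the adversary chooses, and convergence becomes possible again.

### 1.1 Results

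Our starting point is the work of Gilbert, Meir, Paz and Schwartzman [7]. We address three questions raised by it.

1. **Can a fast algorithm be both deterministic and matching-based?** Yes, and it can also be faster than their algorithm, which uses two exchanges.
2. **Do additional exchanges reduce the worst-case convergence time?** By at most a constant factor, for deterministic algorithms with a constant number of message steps per round.
3. **Does greedy balancing benefit from noise?** Yes. For constant $k$ and integral loads with $\tau\ge2$, the dependence on $n$ drops from quadratic to nearly linear.

#### 1.1.1 A deterministic matching-based algorithm

Our main result, Theorem 7, is an algorithm that reaches $\tau$-convergence for continuous loads in $O(R(n,D,K))$ rounds, where
$$R(n,D,K)=\min\{K,n\}\cdot\min\{K,D\}\cdot\log(2+K/n).$$
It uses no identifiers, remembers nothing but the current load, and knows none of $n,D,T,\tau$. The table compares it with earlier algorithms, for $K\ge2$.

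| Algorithm | Deterministic | Exchanges | Rounds |
|---|---|---|---|
| Dinitz et al. [4] | no | 1 | $O(\min\{n^2\log(nK),nK\}\log n)$ |
| Gilbert et al. [7] | yes | 2 | $O(\min\{n^2\log(nK),nK\})$ |
| Nedić et al. [12] | yes | 2 | $O(n^2\log K)$ |
| Dinitz, Dolev and Kumar [6], stated for static graphs | yes | 2 | $O(nD\log(nK))$ |
| Theorem 7 | yes | 1 | $O(R(n,D,K))$ |

The new bound is never asymptotically larger than any of the others. For arbitrary connected graphs and $K\le n$, it replaces $nK$ by $K^2$. For example, reducing the discrepancy to one percent of the total load takes a constant number of rounds, where the bound of [7] is $O(n)$. For $K\ge n$, it replaces $\log(nK)$ by $\log(2+K/n)$.

The idea is to let the loads themselves break symmetry. We view an edge as the interval between the loads of its endpoints, and give it a priority according to the length and position of that interval. An edge may lose to a second edge, which loses to a third, and so on for a long distance in the graph. On the load axis, however, the whole chain stays close to the edge that finally wins.

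#### 1.1.2 Optimality

Dinitz et al. [4] proved that matching-based algorithms need $\Omega(n^2)$ rounds when $K=n$. Gilbert et al. asked whether two exchanges can do better. Theorem 10 shows that, once $D$ exceeds a constant, every deterministic algorithm with a constant number of message steps per round needs $\Omega(R(n,D,K))$ rounds. This holds with unlimited exchanges, memory and message length.

The same bound holds for randomized algorithms that succeed with high probability, provided $K$ is at most polynomial in $n$. For $D=n-1$ and an adaptive adversary, Theorem 12 extends it to success probability $2/3$ and all $K\le 2^{2^{\sqrt n}}$.

#### 1.1.3 Integral load balancing

For smoothed networks with $0<k\le n/16$, Gilbert et al. designed a separate algorithm that takes $O((n^2/k)\log K\log(n\log T))$ rounds with high probability. Theorem 15 shows that our algorithm, with rounding, takes
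$$O\big((n+n/k)\log(nK)\big)$$
rounds with high probability for every $\tau\ge2$. For $K\ge2$, this saves a factor of $\Omega(n/(k+1))$. Reaching $\tau=1$ takes another $O((n^2/k)\log n)$ rounds, a term that does not depend on $T$.

### 1.2 Related work

The model and the propose-accept pattern come from [4]. Charging each edge to a nearby edge that is actually used is the method of [4, 7]. There, nearness is measured in hops, while we measure it on the load axis.

The quadratic potential we use was applied to changing graphs by Nedić, Olshevsky, Ozdaglar and Tsitsiklis [12]. Dinitz, Dolev and Kumar [6] bound its decrease by covering the range of loads with the edges of a shortest path. We follow them, and add a count of heavy nodes based on conservation of load, in the spirit of Nash's heat kernel estimate [11]. Preferring locally heaviest edges is familiar from weighted matching [14].

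Deterministic protocols with one partner per step have been studied under the name of request-based gossiping [9]. With unique identifiers, it is also easy to match an edge of maximum load difference in every round, which gives $O(n^3\log K)$ rounds. The difficulty addressed here is to match enough edges simultaneously.

Olshevsky and Tsitsiklis [13] proved a quadratic lower bound for memoryless differentiable averaging rules on a static line. The lower bounds in [4, 7] concern matchings on a dynamic line, and Section 4.2 borrows from [7] the use of prefix sums on a line that the adversary keeps reordering. That nodes cannot locally orient a path is a standard obstacle; see [8] for a related impossibility result on robot dispersion in dynamic graphs.

Smoothing of dynamic networks was introduced in [5], and we use the variant of [10]. Berenbrink, Friedetzky, Kaaser and Kling [2] showed that averaging uniformly random pairs reaches almost perfect balance in $O(n\log(nT))$ steps. Gilbert et al. suggested that parts of that analysis might carry over to the smoothed model. Section 5.2 adapts its approach to the presence of an adversary.

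**Recent developments.** Berenbrink et al. [1] obtain almost perfect discrete balance for a class of matching models that includes random matchings and balancing circuits. Load balancing has also been used for counting in anonymous dynamic networks in $O(n^3\log n)$ rounds [3]. These works address different tasks from choosing matchings against an adversary.

## 2 Preliminaries

**Model.** The network is a sequence $G_1,G_2,\dots$ of connected graphs of diameter at most $D\le n-1$ on a set $V$ of $n\ge2$ nodes. Node $v$ has load $w_r(v)\ge0$ at the end of round $r$, and $w_0$ is the input. The total load is always $T$, and $\mu=T/n$. We write $\Delta_r$ for the discrepancy of $w_r$. We assume $K>1$, since otherwise the input is already $\tau$-converged. The notation $\log$ means base 2, and "with high probability" (w.h.p.) means with probability at least $1-1/n$.

A round consists of a constant number of message steps followed by one simultaneous transfer of load. Like the algorithms of [4, 7], ours uses three steps: announce the load, propose, and accept. For continuous loads, we let a load value fit in one message. Section 5.1 shows that $O(\log(nK))$ bits suffice if $n$ and $\tau$ are known.

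An *oblivious* adversary fixes a distribution over graph sequences in advance. An *adaptive* adversary may use the execution so far when choosing $G_r$.

**A note on computational models.** Our lower bounds restrict only what the nodes know about the current graph.

**Definition 1.** An algorithm is *$\ell$-local* if it has the following property. Fix the input, all random bits of the algorithm, and $G_1,\dots,G_{r-1}$. Then the net load moved from $u$ to $v$ over an edge $\{u,v\}$ of $G_r$ is determined by the identities and neighbor sets of the nodes within distance $\ell$ of $u$ or $v$ in $G_r$.

Any algorithm with $\ell$ message steps per round is $\ell$-local (with ports ordered by identity). The definition even allows every node to know the entire past and all current loads.

**Balancing steps.** For a pair $e$ of nodes with loads $a(e)\le b(e)$, define its *interval* $I(e)=[a(e),b(e)]$ and its *gap* $g(e)=b(e)-a(e)$. The pair is *active* if $g(e)>0$ in the continuous case, and if $g(e)\ge2$ in the integral case.

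*Balancing* an active pair gives both nodes the average of their loads. In the integral case, the lighter node rounds down and the heavier rounds up. Balancing never increases the maximum load, never decreases the minimum, and never increases $\sum_v\psi(w(v))$ for a convex function $\psi$.

We use the potential
$$\Phi(w)=\sum_{v\in V}(w(v)-\mu)^2 .$$
Balancing a pair of gap $g$ lowers $\Phi$ by $g^2/2$ in the continuous case and by $\lfloor g^2/2\rfloor$ in the integral case. In both cases, if round $r$ balances a matching $A_r$ of active edges, then
$$\Phi(w_{r-1})-\Phi(w_r)\ge\frac13\sum_{f\in A_r}g(f)^2. \tag{1}$$

**Smoothing of dynamic networks.** We use the same noise model as [7].

**Definition 2** ([5, 10]). In each round of a *$k$-smoothed network*, an adaptive adversary picks a connected graph $H_r$. An integer $t$ is drawn, equal to $\lceil k\rceil$ with probability $k-\lfloor k\rfloor$ and to $\lfloor k\rfloor$ otherwise. Then $G_r$ is drawn uniformly from the connected graphs that differ from $H_r$ in at most $t$ pairs.

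## 3 Deterministic matching-based load balancing

### 3.1 Our algorithm

All quantities below refer to the loads at the beginning of the round.

**Definition 3.** For an active edge $e$, let $s=\lfloor\log g(e)\rfloor$ and $i=\lfloor a(e)/2^s\rfloor$. We call $s$ the *scale* of $e$; it may be negative. The *priority* and the *window* of $e$ are
$$\rho(e)=3s+(i\bmod3),\qquad W(e)=\big[\,i2^s,\ (i+3)2^s\big).$$
A *top edge* of a node is an incident active edge of maximum priority.

Since $2^s\le g(e)<2^{s+1}$, we have
$$i2^s\le a(e)<(i+1)2^s\le b(e)<(i+3)2^s. \tag{2}$$
In particular, $I(e)\subseteq W(e)$. The next claim gives each node a single role.

**Claim 4.** If two active edges at a node $v$ have the same priority, then they have the same window. Moreover, $v$ is the lighter endpoint of both or the heavier endpoint of both.

*Proof.* The priority determines $s$ and $i\bmod3$. Let $z=\lfloor w(v)/2^s\rfloor$. By (2), $i\in\{z-2,z-1,z\}$, so $i$ is determined as well. Also by (2), $v$ is the lighter endpoint exactly when $i=z$. ∎

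**Algorithm ScaleMatch, one round at node $v$.**

1. Send $w(v)$ to all neighbors and compute the top edges of $v$. If there are none, do nothing more in this round.
2. If $v$ is the lighter endpoint of its top edges, propose along one of them.
3. If $v$ is the heavier endpoint of its top edges and some proposal arrives along a top edge, accept one such proposal.
4. If $v$ accepted a proposal, or its own proposal was accepted, balance that edge.

The choices in steps 2 and 3 are arbitrary; for example, take the first port. By Claim 4, no node both proposes and accepts. The set $A_r$ of edges balanced in round $r$ is therefore a matching.

### 3.2 Analysis

For an active edge $f$, let
$$J(f)=[\,a(f)-18g(f),\ a(f)+18g(f)\,].$$
We first show that these enlarged intervals, taken over the matching, cover the intervals of all active edges.

**Lemma 5.** For every active edge $e$ of $G_r$, there is an edge $f\in A_r$ with $I(e)\subseteq J(f)$ and $g(f)>g(e)/2$. This holds even if $G_r$ is disconnected.

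We say that $f$ *covers* $e$.

*Proof.* We construct active edges $e_0=e,e_1,\dots$ of strictly increasing priority, such that consecutive windows intersect. Given $e_j$, let $u$ be its lighter endpoint.

If $e_j$ is not a top edge of $u$, let $e_{j+1}$ be a top edge of $u$. Both windows contain $w(u)$.

Otherwise, $u$ proposes along an edge $e'=\{u,v\}$ of the same priority as $e_j$. By Claim 4, $W(e')=W(e_j)$ and $v$ is the heavier endpoint of $e'$. There are two possibilities.

- If $e'$ is not a top edge of $v$, let $e_{j+1}$ be a top edge of $v$. Both $W(e_j)$ and $W(e_{j+1})$ contain $w(v)$.
- If $e'$ is a top edge of $v$, then $v$ accepts a proposal along some top edge $f$. By Claim 4, $W(f)=W(e_j)$. We stop.

Priorities increase, so the construction stops. Let $s$ be the scale of $f$. Every edge in the sequence has scale at most $s$, and each scale has only three priorities. The union of the windows is thus an interval of length at most
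$$\sum_{s'\le s}3\cdot3\cdot2^{s'}=18\cdot2^s\le18g(f).$$
This interval contains both $I(e)$ and $a(f)$, so $I(e)\subseteq J(f)$. Finally, $g(e)<2^{s+1}\le2g(f)$. ∎

Next we bound the progress of one round. We include the integral case for later use.

**Lemma 6.** Let $\Delta=\Delta_{r-1}>0$ and $L=\min\{D,T/\Delta\}$. In the integral case, assume also that $\Delta\ge8L$. Then, with $c_0=6\cdot144^2$,
$$\Phi(w_{r-1})-\Phi(w_r)\ge\frac{\Delta^2}{c_0L}.$$

*Proof.* Let $M$ be the maximum load and $U=[M-\Delta/2,M]$. Follow a shortest path in $G_r$ from a heaviest node to a lightest node, and stop at the first node whose load is below $M-\Delta/2$. Let $P$ be the set of edges traversed. Their intervals cover $U$.

Each edge of $P$ starts at a different node of load at least $M-\Delta/2\ge\Delta/2$. There are at most $2T/\Delta$ such nodes. Also $|P|\le D$, so $|P|\le2L$.

The intervals of the inactive edges of $P$ have total length zero in the continuous case, and at most $2L\le\Delta/4$ in the integral case. The active edges of $P$ therefore cover a part of $U$ of length at least $\Delta/4$.

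Choose a covering edge for each active edge of $P$, and let $F\subseteq A_r$ be the set of chosen edges. Then $|F|\le2L$. By Lemma 5 and the Cauchy–Schwarz inequality,
$$\frac\Delta4\le36\sum_{f\in F}g(f)\le36\Big(2L\sum_{f\in F}g(f)^2\Big)^{1/2}. \tag{3}$$
Hence $\sum_{f\in F}g(f)^2\ge\Delta^2/(2\cdot144^2L)$, and (1) finishes the proof. ∎

**Theorem 7.** ScaleMatch is deterministic and matching-based. For continuous loads and any sequence of connected graphs of diameter at most $D$, it reaches $\tau$-convergence within
$$O\big(\min\{K,n\}\cdot\min\{K,D\}\cdot\log(2+K/n)\big)$$
rounds, where $K=T/\tau$, and remains $\tau$-converged afterwards.

*Proof.* The discrepancy never increases. For $j\ge0$, put $x=2^j\tau$, and let phase $j$ consist of the rounds that start with discrepancy in $(x,2x]$.

Let $\Delta$ and $w_{\min}$ be the discrepancy and the minimum load at the start of a nonempty phase. The mean minimizes the sum of squared deviations, so at that time
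$$\Phi\le\sum_v(w(v)-w_{\min})^2\le\Delta\cdot\min\{T,n\Delta\}\le4x^2\min\{T/x,n\}.$$
By Lemma 6, each round of the phase lowers $\Phi$ by at least $x^2/(c_0\min\{D,T/x\})$. Since $\Phi\ge0$, phase $j$ has at most
$$4c_0\cdot\min\{K2^{-j},n\}\cdot\min\{K,D\}$$
rounds.

The terms $\min\{K2^{-j},n\}$ with $K2^{-j}\le n$ form a geometric series of sum at most $2\min\{K,n\}$. Other terms exist only if $K>n$. In that case there are $\lceil\log(K/n)\rceil$ of them, each equal to $n$. Summing over the phases gives the bound. ∎

Since $R(n,D,K)=O(K^2)$, the theorem implies $\Delta_r=O(T/\sqrt r)$, uniformly in $n$.

**Weaker connectivity.** The cut argument of Nedić et al. [12] extends the theorem to graphs that are connected only over time.

**Corollary 8.** Suppose the rounds are divided into consecutive *epochs*, unknown to the nodes, and the union of the graphs in each epoch is connected. Then ScaleMatch reaches $\tau$-convergence for continuous loads within $O(R(n,n-1,K))$ epochs.

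*Proof.* Sort the loads at the start of an epoch as $y_1\ge\dots\ge y_n$. Let $\Delta=y_1-y_n>0$ and $L=\min\{n-1,T/\Delta\}$. Consider the indices $d<n$ with $y_d\ge y_1-\Delta/2$ and $y_d>y_{d+1}$. There are at most $2L$ of them, and their intervals $[y_{d+1},y_d]$ cover $[y_1-\Delta/2,y_1]$.

For each such $d$, take the first round of the epoch whose graph has an edge between the first $d$ nodes and the rest. Until then the two sets do not interact, so their loads stay at least $y_d$ and at most $y_{d+1}$, respectively. The interval of this edge thus contains $[y_{d+1},y_d]$, and Lemma 5 supplies a covering edge in that round.

Let $F$ be the set of balancing steps obtained in this way. Inequality (3) holds for $F$, so the epoch lowers $\Phi$ by at least $\Delta^2/(c_0L)$. The proof of Theorem 7 now applies with epochs in place of rounds. ∎

## 4 Optimality of the convergence time

Fix $\ell$ and let $h=\ell+2$. A *bridge* is a path on $2h$ nodes, laid out from left to right, whose $2h-2$ inner nodes have no other neighbors. *Reversing* it places its nodes on the same positions in the opposite order. Both lower bounds rest on the following observation.

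**Claim 9.** Fix an $\ell$-local algorithm, its random bits, and the past. The net left-to-right flow over the middle edge of a bridge depends only on the sequence of nodes in the bridge, and it changes sign when the bridge is reversed.

*Proof.* Let $\{u,v\}$ be the middle edge. The nodes within distance $\ell$ of $u$ or $v$ are exactly the inner nodes. Their neighbor sets are determined by the sequence and are unchanged by reversal. The flow from $u$ to $v$ is therefore unchanged, while $u$ and $v$ trade sides. ∎

### 4.1 An oblivious adversary

**Theorem 10.** Suppose $\min\{K,D\}\ge16h$ and $0\le\delta\le1/3$, and let all the load start at one node. There is a distribution over sequences of trees of diameter at most $D$ with the following property. If an $\ell$-local algorithm reaches $\tau$-convergence within $t$ rounds with probability at least $1-\delta$, then
$$t=\Omega\Big(h^{-2}\cdot\min\{K,n\}\cdot\min\{K,D\}\cdot\log\big(2+\min\{K/n,1/\delta\}\big)\Big),$$
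where $1/0=\infty$.

A worst-case guarantee for a deterministic algorithm is the case $\delta=0$. If $1<K<16h$ and $\ell$ is constant, then $R(n,D,K)=O(1)$, and at least one round is needed. Theorem 7 is thus tight for every $K>1$ and every $D\ge16h$.

We now prove Theorem 10. The adversary keeps the nodes partitioned into *cells* $0,\dots,m$ of fixed sizes $n_0,\dots,n_m$, where
$$m=\Big\lfloor\frac{\min\{K,D\}}{16h}\Big\rfloor,\qquad n_0=\Big\lfloor\frac{\min\{K,n\}}8\Big\rfloor,\qquad n_1=\dots=n_{m-1}=2h,$$
and cell $m$ holds all remaining nodes. Then $m\ge1$, every cell has at least $2h$ nodes, and
$$n-n_m\le\min\{K,n\}/4. \tag{4}$$
The loaded node starts in cell 0. In each round, the adversary builds the graph as follows.

1. Order each cell uniformly at random.
2. For $1\le j\le m$, form bridge $j$ from the last $h$ nodes of cell $j-1$ followed by the first $h$ nodes of cell $j$.
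3. Reverse each bridge independently with probability $1/2$. The two halves of a reversed bridge trade cells.
4. Concatenate the bridges into a path. Attach the unused nodes of cell 0 as leaves to its first node, and the unused nodes of cell $m$ as leaves to its last node.

The result is a tree of diameter at most $2hm+1\le D$. Its only edges between different cells are the middle edges of the bridges.

Let $S_j(r)$ be the total load of cell $j$ after round $r$, and let $x_j(r)=\mathbb E[S_j(r)]/n_j$. Put $d_j=x_{j-1}-x_j$ for $1\le j\le m$, and $d_0=d_{m+1}=0$. These expectations turn out not to depend on the algorithm.

**Lemma 11.** The expected net load passing from cell $j-1$ to cell $j$ in round $r+1$ is $h\,d_j(r)/2$. Moreover, $x_0(r)\ge\dots\ge x_m(r)$ for every $r$.

*Proof.* Load changes cells either by a transfer over a middle edge or by a reversal. By Claim 9, transfers contribute zero in expectation. Before reversal, the halves of bridge $j$ carry expected loads $hx_{j-1}(r)$ and $hx_j(r)$, and they trade cells with probability $1/2$. This proves the first statement.

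With $\alpha_j=h/(2n_j)\le1/4$, we obtain $x_j(r+1)=x_j(r)+\alpha_j(d_j(r)-d_{j+1}(r))$. Hence, for $1\le j\le m$,
$$d_j(r+1)=(1-\alpha_{j-1}-\alpha_j)\,d_j(r)+\alpha_{j-1}d_{j-1}(r)+\alpha_jd_{j+1}(r).$$
All coefficients are nonnegative, and so are the initial values $d_j(0)$. The second statement follows by induction. ∎

*Proof of Theorem 10.* We may assume that the algorithm stops moving load once the network is $\tau$-converged, since this modification preserves Definition 1. Let $\gamma_j=1-j/m$ and
$$Z_r=\sum_j\gamma_j\big(S_j(r)-n_j\mu\big).$$
Write $x_j=x_j(r)$. Using $\mu=\sum_jn_jx_j/n$, the monotonicity in Lemma 11, and $n_m\ge n/2$, we get
$$\mathbb E Z_r=\frac1n\sum_{i<j}n_in_j(\gamma_i-\gamma_j)(x_i-x_j)\ge\frac{n_0}2(x_0-x_m).$$
The first part of Lemma 11 then gives
$$\mathbb E Z_r-\mathbb E Z_{r+1}=\frac h{2m}(x_0-x_m)\le\frac h{mn_0}\,\mathbb E Z_r.$$
Since $h/(mn_0)\le1/2$, it follows that $\mathbb E Z_t\ge Z_0\,e^{-2ht/(mn_0)}$.

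Let $\nu=\sum_j\gamma_jn_j$. By (4), $\nu\le\min\{K,n\}/4$, so $Z_0=T-\nu\mu\ge3T/4$. Loads are nonnegative, so $Z_t\le Z_0$ always. In a $\tau$-converged state every load is at most $\mu+\tau$, and then
$$Z_t\le\nu\tau\le\tfrac13Z_0\min\{1,n/K\}.$$
Combining these bounds,
$$e^{-2ht/(mn_0)}\le\delta+\tfrac13\min\{1,n/K\}\le\frac2{3y},\qquad\text{where } y=\min\Big\{\frac1{3\delta},\max\{1,K/n\}\Big\}\ge1.$$
Thus $t\ge\frac{mn_0}{2h}\ln(3y/2)$. Finally, $mn_0\ge\min\{K,n\}\min\{K,D\}/(512h)$, and $2+\min\{K/n,1/\delta\}\le5y\le(3y/2)^4$. ∎

### 4.2 An adaptive adversary

For constant $\delta$, Theorem 10 loses the logarithmic factor when $K$ is much larger than $n$. An adversary that sees the loads can recover it.

**Theorem 12.** For every $\ell$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $n\le K\le2^{2^{\sqrt n}}$. Let all the load start at one node. An adaptive adversary that uses only paths can, with probability at least $2/3$, prevent any $\ell$-local algorithm from reaching $\tau$-convergence within $cn^2\ln(2K/n)$ rounds.

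*Proof.* Constants in this proof may depend on $\ell$. In each round, the adversary lines up the nodes by load, $y_1\ge\dots\ge y_n$, from left to right. It divides the line into consecutive bridges, leaving fewer than $2h$ nodes at the end. It then reverses each bridge independently with probability $1/2$.

**The potential.** Let $\beta_p=\cos(\pi(p-\frac12)/n)$, $B_i=\sum_{p\le i}\beta_p$ and $\omega_i=\min\{i,n-i\}$. Then $B_i=\sin(\pi i/n)/(2\sin(\pi/(2n)))$. In particular $B_n=0$, and for $1\le i<n$,
$$\frac{2\omega_i}\pi\le B_i\le\frac{n\beta_1}2,\qquad0\le\beta_i-\beta_{i+1}\le\frac{\pi^2\omega_i}{n^2}. \tag{5}$$
Define
$$\Psi=\sum_p\beta_py_p=\sum_{i<n}(y_i-y_{i+1})B_i,$$
and let $\Psi_r$ be its value after round $r$. Initially $\Psi_0=\beta_1T$. By (5), $\tau$-convergence implies $\Psi\le\Psi_0\cdot n/(2K)$.

**One round.** Condition on the past and on the algorithm's random bits. By Claim 9, each bridge has an orientation in which the net flow over its middle edge is zero or leftward. Fix one such orientation per bridge, and call the bridge *closed* if that orientation is drawn. Bridges are closed independently with probability $1/2$.

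Cut the line into *segments* at the middle edges of the closed bridges. Obtain $\bar\beta$ by averaging $\beta$ over each segment. Let $z$ and $z'$ list the loads by position in $G_r$, before and after the transfers. Then
$$\Psi_r\ge\langle\bar\beta,z'\rangle\ge\langle\bar\beta,z\rangle=\sum_{i<n}(y_i-y_{i+1})\sum_{p\in U_i}\bar\beta_p,$$
where $U_i$ is the set of positions of the first $i$ nodes in the sorted order. The first inequality is the rearrangement inequality, as $\bar\beta$ is a convex combination of permutations of $\beta$. The second holds because $\bar\beta$ is nonincreasing and constant on segments, and no net load passes rightward between segments. The equality uses $\sum_p\bar\beta_p=0$.

Let $Y_i$ be the union of the segments containing a position within $2h$ of $i$, and let $X_i=|Y_i|$. The sets $U_i$ and $\{1,\dots,i\}$ have equal size and agree outside $Y_i$. To the left of $Y_i$, the vectors $\beta$ and $\bar\beta$ have equal sums. Inside $Y_i$, by (5), all their entries lie in an interval of length at most $\pi^2X_i(\omega_i+X_i)/n^2\le2\pi^2X_i^2\omega_i/n^2$. Therefore
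$$\sum_{p\in U_i}\bar\beta_p\ge B_i-\frac{2\pi^2X_i^3\omega_i}{n^2}\ge B_i\Big(1-\frac{\pi^3X_i^3}{n^2}\Big).$$
It follows that $\Psi_r\ge(1-\xi_r)\Psi_{r-1}$, where $\xi_r$ is a weighted average of the numbers $\pi^3X_i^3/n^2$, with weights determined by the past. (Set $\xi_r=0$ if all loads are equal.)

If $X_i>x$, then on one of the two sides of $i$, a specified run of $x/(4h)-O(1)$ bridges contains no closed bridge. So $\Pr[X_i>x]=O(2^{-x/(4h)})$, which yields
$$\mathbb E\,\xi_r=O(n^{-2}),\qquad\Pr[\xi_r>1/2]\le n\,2^{-\Omega(n^{2/3})}.$$

**All rounds.** Let $t=\lfloor cn^2\ln(2K/n)\rfloor$. By the upper bound on $K$ and a union bound, $\xi_1,\dots,\xi_t\le1/2$ with probability $1-o(1)$. For small enough $c$, Markov's inequality gives $\sum_{r\le t}\xi_r<\frac12\ln(2K/n)$ with probability at least $3/4$. When both events occur, every $r\le t$ satisfies
$$\Psi_r\ge\Psi_0\exp\Big(-2\sum_{j\le t}\xi_j\Big)>\Psi_0\cdot\frac n{2K},$$
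so the network is not $\tau$-converged. ∎

## 5 Integral load balancing

We now run ScaleMatch with the integral definitions of active pairs and balancing from Section 2.

### 5.1 Worst-case networks

The impossibility result of [7] rules out small $\tau$ in the worst case. For larger $\tau$, the bound of Theorem 7 still holds.

**Corollary 13.** For integral loads and $\tau\ge\min\{8D,\sqrt{8T}\}$, ScaleMatch reaches $\tau$-convergence in $O(R(n,D,K))$ rounds, using messages of $O(\log(T+1))$ bits.

*Proof.* While $\Delta>\tau$, we have $\Delta\ge8\min\{D,T/\Delta\}$, so Lemma 6 applies. The proof of Theorem 7 is unchanged. ∎

**Short messages for continuous loads.** Suppose the nodes know $n$ and $\tau$. As in the reduction of [7], each node divides its load into whole units, here of size $\varepsilon=\tau/(8n+1)$, and sets the remainder aside. There are at most $(8n+1)K$ units in total. By Corollary 13, the discrepancy in units reaches $8n$ within $O(R(n,D,K))$ rounds, using messages of $O(\log(nK))$ bits. The true discrepancy is then at most $(8n+1)\varepsilon=\tau$.

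### 5.2 Smoothed networks

We need three properties of the noise. Part (c) is a form of the edge-hitting lemma of [5, 10]. Throughout, $n\ge3$, $0<k\le n/16$ and $\kappa=\min\{k,1\}$.

**Lemma 14.** Conditioned on the past and on $H_r$, the following hold.

(a) Each edge of $H_r$ belongs to $G_r$ with probability at least $7/8$.

(b) For each non-edge $e$ of $H_r$, with probability at least $k/(2n^2)$, the pair $e$ is added and no other pair sharing a node with $e$ is changed.

(c) Each set $S$ of pairs contains an edge of $G_r$ with probability at least $\kappa|S|/(2n^2)$.

*Proof.* Fix the integer $t$ of Definition 2, and recall that $\mathbb E\,t=k$. Let $N=\binom n2$, and let $F$ be uniform among all sets of at most $t$ pairs. The set of changed pairs is distributed as $F$ conditioned on the resulting graph being connected. This conditioning cannot lower the probability of an event that implies connectivity.

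For (a), take a spanning tree of $H_r$ containing the given edge. The set $F$ meets it with probability at most $t(n-1)/N=2t/n$. Averaging over $t$ gives at most $1/8$.

For (b), suppose $t\ge1$. Let $X$ consist of a spanning tree of $H_r$ and all pairs sharing exactly one node with $e$, so $|X|\le3n-5$. Since $t\le N/2$, the numbers $\binom Nj$ increase for $j\le t$. Hence $\mathbb E|F|\ge t/2$ and $\Pr[e\in F]\ge t/n^2$. Given $e\in F$, the set $F$ meets $X$ with probability at most
$$\frac{(t-1)|X|}{N-1}\le\frac{n(3n-5)}{8(n^2-n-2)}\le\frac38.$$
The event in (b) thus has probability at least $t/(2n^2)$ for each $t$. Now average over $t$.

For (c), use (a) if $S$ contains an edge of $H_r$. Otherwise fix $t\ge1$. By the proof of (b), the expected number of added pairs from $S$ is at least $t|S|/(2n^2)$. This number never exceeds $t$, so it is positive with probability at least $|S|/(2n^2)$. Finally, $\Pr[t\ge1]=\kappa$. ∎

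**Theorem 15.** In a $k$-smoothed network with $n\ge3$ and $0<k\le n/16$, ScaleMatch reaches $\tau$-convergence w.h.p. within
$$O\big((n+n/k)\log(nK)\big)$$
rounds. This holds for continuous loads with any $\tau>0$, and for integral loads with $\tau\ge2$. For integral loads and $\tau=1$, an additional $O((n^2/k)\log n)$ rounds suffice w.h.p.

*Proof.* We use four probability estimates, choosing constants so that each fails with probability at most $1/(4n)$.

**Reducing the potential.** Let $g_{\max}$ be the largest gap of an active edge of $G_r$, or 0 if there is none. Apply Lemma 14(c) to the set of active pairs with $g^2>x$, and integrate over $x\ge0$. This gives
$$\mathbb E\,g_{\max}^2\ge\frac\kappa{2n^2}\sum_{e\text{ active pair}}g(e)^2.$$
The sum of $g^2$ over all pairs equals $n\Phi$. In the integral case, at most $n^2/4$ pairs have gap 1, because each joins an even load to an odd one. The sum over active pairs is therefore at least $n\Phi/2$, provided that $\Phi\ge n/2$ in the integral case.

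By Lemma 5 and (1), the round lowers $\Phi$ by at least $g_{\max}^2/12$. Its expected decrease is thus at least $\kappa\Phi/(48n)$.

Let $\theta=\tau^2/2$ in the continuous case and $\theta=\max\{\tau^2,n\}/2$ in the integral case. The potential starts at most at $T^2$ and never increases. Markov's inequality, applied to $\Phi\cdot\mathbf 1[\Phi>\theta]$, gives
$$\Pr[\Phi(w_r)>\theta]\le2K^2e^{-\kappa r/(48n)}.$$
So $\Phi\le\theta$ after $O((n/\kappa)\log(nK))$ rounds, with the required probability. Since $\Phi\ge\Delta^2/2$, we are done unless the loads are integral and $\Phi\le n/2$. Assume this from now on.

**Busy and quiet rounds.** Call a round *busy* if the adversary's graph $H_r$ has an active edge, and *quiet* otherwise. By Lemmas 14(a) and 5, a busy round lowers $\Phi$ by at least 2 with conditional probability at least $7/8$. Such a decrease can happen at most $n/4$ more times. By a Chernoff bound, only $O(n)$ busy rounds remain, with the required probability.

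In a quiet round, every active pair $e$ is a non-edge of $H_r$. Under the event of Lemma 14(b), it is the only active edge at each of its endpoints, and so it is matched. Thus, *in a quiet round, each active pair is balanced with probability at least $k/(2n^2)$.*

**Reaching discrepancy 2.** Let $q$ be an integer nearest to $\mu$, let $y(v)=w(v)-q$, and define
$$\Gamma=\sum_v\big(\max\{|y(v)|-1,0\}\big)^2.$$
This is an integer, it is at most $\Phi\le n/2$, and by convexity it never increases.

Let $z$ be the number of nodes with $y\le0$. Every other node exceeds $\mu$ by at least $1/2$, so
$$\frac{n-z}2\le\sum_{v:\,y(v)\le0}(\mu-w(v))\le\sqrt{z\Phi}\le\sqrt{zn/2}.$$
This forces $z\ge n/4$. Symmetrically, at least $n/4$ nodes have $y\ge0$.

Call a pair $\{u,v\}$ *useful* if $y(u)y(v)\le0$ and $\lambda=\max\{|y(u)|,|y(v)|\}\ge2$. A useful pair is active and contributes at least $(\lambda-1)^2$ to $\Gamma$. After it is balanced, both nodes have $|y|\le(\lambda+1)/2$, so it contributes at most $(\lambda-1)^2/2$. Balancing thus removes at least half of its contribution.

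Every node that contributes to $\Gamma$ lies in at least $n/4$ useful pairs. A quiet round therefore lowers $\Gamma$ in expectation by at least
$$\frac k{2n^2}\cdot\frac12\cdot\frac n4\,\Gamma=\frac{k\,\Gamma}{16n}.$$
Hence $\Gamma\cdot(1-k/(16n))^{-Q}$ is a supermartingale, where $Q$ counts the quiet rounds of this stage. After $O((n/k)\log n)$ quiet rounds, $\Gamma=0$ with the required probability. All loads then lie in $\{q-1,q,q+1\}$.

**Reaching discrepancy 1.** Let $j$ be the smaller of the number of nodes with load $q-1$ and the number with load $q+1$. Each balancing step now lowers $j$ by one, and there are at least $j^2\ge j$ active pairs. A quiet round lowers $j$ in expectation by at least $kj/(2n^2)$. By the same supermartingale argument, $j=0$ after $O((n^2/k)\log n)$ further quiet rounds, with the required probability. The discrepancy is then at most 1.

Adding the first stage, the busy rounds and the quiet rounds gives the stated bounds. ∎

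## 6 Discussion

For continuous loads, a constant number of message steps per round, and $D$ above a constant, Theorems 7 and 10 show that the deterministic convergence time is $\Theta(R(n,D,K))$. One exchange per round attains this bound without identifiers or memory. We have not tried to optimize the constants.

Our lower bounds leave some cases open. They do not cover diameters so small that a node can see most of the graph within a round. For randomized algorithms with constant error probability, we proved that the logarithmic factor is needed only against an adaptive adversary with unrestricted diameter. Can it be avoided against an oblivious adversary?

We also do not claim that Theorem 15 is tight. For $\tau\ge2$, its bound stops improving once $k$ exceeds 1, because our analysis of the first stage uses only one balanced edge per round. It would be interesting to know whether a deterministic matching-based algorithm can exploit many random edges at once while the adversary competes for their endpoints.
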